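# A Short Proof of the Local Lipschitz Bounds of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herrera, Krach and Teichmann gave explicit Lipschitz constants, with respect to the parameters, for a feed-forward neural network and its gradient. We give a short proof of their theorem with the same assumptions and the same constants, measuring differences of gradients in the Frobenius norm. An average over signs reduces the problem to bounding the 1-norm of a second derivative along a straight line. That bound follows by differentiating a layer twice in one real variable, so no formula for the gradient is needed. One computation covers the hidden layers, the output layer and the loss. It also gives the exact leading term of the Lipschitz constant of the gradient for a family of wide $\tanh$ networks.

## 1. Introduction

Step sizes and convergence rates of gradient methods are commonly expressed through the Lipschitz constant of the gradient of the objective. For fully connected deep neural networks (DNNs) with bounded parameters, Herrera, Krach and Teichmann (2020), cited below as HKT, bound this constant by a recursion over the layers. Their main result, Theorem 3.1, treats the network, and their Theorem 3.3 treats the loss.

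Their proof splits the gradient of a layer into three blocks, belonging to its weights, its biases and the earlier parameters. Each block is computed and compared at two parameter values, partly entry by entry. The third block requires a further estimate for the derivative of the layer with respect to its input. For the loss, the computation has to be gone through again.

Here these estimates are replaced by one observation. If a vector-valued map $F$ satisfies
$$
\Big\|\tfrac{d^2}{dt^2}F(\Theta+tV)\Big\|_1\le K\|V\|^2
$$
along all lines in an open convex set, then its Jacobian is $K$-Lipschitz there in the Frobenius norm. The 1-norm suits a neural network. An activation function contributes the terms $\sigma''(z_i)\dot z_i^2$ to the second derivative, and their absolute values sum to at most $\sup|\sigma''|\,\|\dot z\|^2$, whatever the width.

It is therefore enough to follow two vectors through the network: the velocity and the acceleration of the output of each layer. This uses only the product rule and the chain rule. The whole proof consists of the two short lemmas in Appendix A and an induction.

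## 2. Related work

The theorem and its constants are due to HKT, who simplified and generalized an argument of Baes et al. (2019) for a particular loss. We keep their induction over the layers. The elementary inequalities with which we recover their formula at the end also follow their grouping of terms.

Several other works bound the smoothness of a network in its parameters. Roulet and Harchaoui (2020) propagate Lipschitz and smoothness constants through general chains of computations. Patil et al. (2025) write the Jacobian with Kronecker products and estimate one Hessian block for each pair of layers and each output coordinate. Mu and Klabjan (2026) compare the backpropagation formula of a scalar network at two points and obtain bounds that are polynomial in the parameter norms. Wong et al. (2026) bound directional derivatives of a scalar loss in a block norm. These works have their own assumptions and constants, and we know of no derivation of the HKT constants other than the original one. The standard passage from a coordinatewise or operator-norm estimate to the Frobenius norm costs the square root of the width. This is already too much in the first layer, where the HKT constant does not depend on the width.

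The ingredients of our proof are known. Propagating directional derivatives through a network is standard in automatic differentiation (Pearlmutter, 1994). Liu, Zhu and Belkin (2020) measure the second derivatives of single layers in a $(2,2,1)$-tensor norm, and so exploit the same property of the 1-norm. The average over signs is the generalized parallelogram law, which also underlies the trace estimator of Hutchinson (1989). Our contribution is to combine them so that no Jacobian has to be computed.

## 3. Ordinary deep neural network setting

### 3.1. Problem setup

For vectors, matrices and lists of matrices, $\|\cdot\|$ is the Euclidean (Frobenius) norm, $\|\cdot\|_1$ is the sum of the absolute values of the entries, and $\|\cdot\|_\infty$ is their maximum. The operator norm is $\|\cdot\|_{\mathrm{op}}$. The gradient $\nabla F$ of a vector-valued map is its Jacobian matrix. Differentiability is meant in the Fréchet sense, and second derivatives need not be continuous.

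Fix $m\ge1$ and widths $\ell_0,\dots,\ell_{m+1}\ge1$. For $1\le u\le m$, let $\sigma_u:\mathbb R\to\mathbb R$ be twice differentiable with
$$
|\sigma_u|\le\sigma_{\max},\qquad|\sigma_u'|\le\sigma'_{\max},\qquad|\sigma_u''|\le\sigma''_{\max},
$$
and let $\sigma_{m+1}$ be the identity. These functions act on vectors coordinatewise.

Layer $u$ has weights $A^{(u)}\in\mathbb R^{\ell_u\times\ell_{u-1}}$ and biases $b^{(u)}\in\mathbb R^{\ell_u}$. The parameters of the first $u$ layers form the vector $\Theta_u$, and $\Theta:=\Theta_{m+1}$. For an input $\zeta_x\in\mathbb R^{\ell_0}$ with $S:=\|\zeta_x\|$, put
$$
N_0:=\zeta_x,\qquad N_u(\Theta_u):=\sigma_u\big(A^{(u)}N_{u-1}(\Theta_{u-1})+b^{(u)}\big),\quad 1\le u\le m+1 .
$$
The network output is $N:=N_{m+1}$.

For the loss, let $g(x,y)$ be real-valued and twice differentiable in $x\in\mathbb R^{\ell_{m+1}}$, with $\|\partial_xg\|\le g'_{\max}$ and $\|\partial_x^2g\|\le g''_{\max}$. Given a random training sample $(Z_x,Z_y)$, take $\zeta_x=Z_x$ and set
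$$
\phi(\Theta):=g(N(\Theta),Z_y),\qquad\Phi(\Theta):=\mathbb E[\phi(\Theta)].
$$
It is part of this definition that $\phi(\Theta)$ is integrable.

### 3.2. Main results

All the constants come from one rule. For an integer $n\ge1$ and numbers $c_1,c_2,D,B,L,K\ge0$, let
$$
\begin{aligned}
L^+&:=c_1\sqrt{D^2L^2+B^2+1},\qquad K^+:=\sqrt{\alpha+\beta},\\
\alpha&:=\max\big\{3nc_1^2L^2+c_2^2D^2L^2(3B^2+2),\ c_2^2(B^2+1)(3B^2+2)\big\},\\
\beta&:=\big(nc_1DK+c_2D^2L^2\big)^2+L^2\big(nc_1+c_2D\sqrt{B^2+1}\big)^2 .
\end{aligned}\tag{1}
$$
Given $0<B_\Omega<\infty$, set
$$
D_u:=\sqrt{\ell_{u-1}\ell_u}\,B_\Omega,\qquad B_0:=S,\qquad B_u:=\sqrt{\ell_u}\,\sigma_{\max}\quad(1\le u\le m).
$$
Write $T_u(n,c_1,c_2)$ for the pair $(L^+,K^+)$ obtained from $(D,B,L,K)=(D_u,B_{u-1},L_{u-1},K_{u-1})$. Starting from $L_0=K_0=0$, define
$$
\begin{aligned}
(L_u,K_u)&:=T_u(\ell_u,\sigma'_{\max},\sigma''_{\max}),\qquad1\le u\le m,\\
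(L_{m+1},K_{m+1})&:=T_{m+1}(\ell_{m+1},1,0).
\end{aligned}
$$
For the first and the last layer this reads
$$
\begin{aligned}
L_1&=\sigma'_{\max}\sqrt{S^2+1},&K_1&=\sigma''_{\max}\sqrt{(S^2+1)(3S^2+2)},\\
L_{m+1}&=\sqrt{D_{m+1}^2L_m^2+B_m^2+1},&K_{m+1}&=\sqrt{3\ell_{m+1}L_m^2+\ell_{m+1}^2D_{m+1}^2K_m^2+\ell_{m+1}^2L_m^2}.
\end{aligned}
$$
Thus, for $1\le u\le m$, the numbers $B_u,L_u,K_u$ are exactly the constants $B_{N_u},L_{N_u},L_{\nabla N_u}$ of HKT, and $L_{m+1},K_{m+1}$ are their $L_N,L_{\nabla N}$. The following three statements are proved in Appendix A.

**Theorem 3.1** (HKT, Theorem 3.1). *Let $\Omega$ be a non-empty open set of parameters on which $\|\Theta\|_\infty<B_\Omega$. For all $\Theta,\bar\Theta\in\Omega$ and $1\le u\le m+1$,*
$$
\begin{aligned}
\|N_u(\Theta_u)-N_u(\bar\Theta_u)\|&\le L_u\|\Theta_u-\bar\Theta_u\|,\qquad\|\nabla N_u(\Theta_u)\|_{\mathrm{op}}\le L_u,\\
\|\nabla N_u(\Theta_u)-\nabla N_u(\bar\Theta_u)\|&\le K_u\|\Theta_u-\bar\Theta_u\|.
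\end{aligned}
$$
*For $u\le m$, also $\|N_u(\Theta_u)\|\le B_u$.*

The same method yields a second recursion, which is linear in the previous constant.

**Proposition 3.2.** *Theorem 3.1 also holds with $K_u$ replaced by $\tilde K_u$, where $\tilde K_0:=0$ and*
$$
\tilde K_u:=c_2\big(D_u^2L_{u-1}^2+B_{u-1}^2+1\big)+c_1\big(\ell_uB_\Omega\tilde K_{u-1}+\sqrt{\ell_u}\,L_{u-1}\big).
$$
*Here $(c_1,c_2)=(\sigma'_{\max},\sigma''_{\max})$ for $u\le m$, and $(c_1,c_2)=(1,0)$ for $u=m+1$.*

For the loss, $S=\|Z_x\|$ is random, and so are the constants built from it.

**Theorem 3.3** (HKT, Theorem 3.3, with a misprint corrected; see Section 4.1). *Let $\Omega$ be as in Theorem 3.1, assume $\mathbb E[S^2]<\infty$, and put $(L_\phi,K_\phi):=T_{m+1}(1,g'_{\max},g''_{\max})$. These random variables are integrable, and $\Phi$ is differentiable on $\Omega$. On this set, $\Phi$ is $\mathbb E[L_\phi]$-Lipschitz, $\|\nabla\Phi\|\le\mathbb E[L_\phi]$, and $\nabla\Phi$ is $\mathbb E[K_\phi]$-Lipschitz.*

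## 4. Discussion of Theorems

### 4.1. Comparison with the original statements

**Norm of the gradient.** The Lipschitz estimate for $\nabla N_u$ is in the Frobenius norm, as in HKT, and hence also holds in the operator norm. HKT deduce the bound on the size of $\nabla N_u$ from the Lipschitz continuity of $N_u$, so that bound is an operator-norm statement. It cannot be read in the Frobenius norm: for $\tanh$ with $\sigma'_{\max}=1$, one has $\|\nabla N_1(0)\|=\sqrt{\ell_1}\,L_1$.

**A missing square.** In Theorem 3.3 of HKT, the last term of $\beta_{m+1}$ is printed with the factor $L_{N_m}$. Their proof gives $L_{N_m}^2$, as does (1).

The square is necessary. Take $m=1$, all widths $1$, input $0$, $B_\Omega=1/2$, and
$$
\sigma_1(t)=\eta\sin(2t/\eta),\qquad g(x,y)=\eta^4\big(1-\cos(x/\eta^2)\big).
$$
As $\eta\downarrow0$, the printed constant tends to $\sqrt{7/2}$. At zero biases and output weight $a$, the Hessian of $\Phi$ has operator norm $4a^2+1$. This tends to $2>\sqrt{7/2}$ as $a\uparrow1/2$.

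### 4.2. Gap between upper and lower bounds

For hidden layers of common width $\ell$ and scalar output, Section 4.5 of HKT gives lower and upper bounds of orders $\ell^{m-1}$ and $\ell^{5(m-1)}$ for the worst-case Lipschitz constant of $\nabla N$. In the next example, Proposition 3.2 gives the exact exponent and the exact leading coefficient.

**Example 4.1.** Fix $m\ge2$ and $B_\Omega\ge1$, and let $\Omega=\{\|\Theta\|_\infty<B_\Omega\}$. Use hidden width $\ell$, scalar output, input $\zeta_x=0$ and activation $\tanh$. Then $\sigma_{\max}=\sigma'_{\max}=1$, and $\sigma''_{\max}=4/(3\sqrt3)$ is attained at $t_*=\operatorname{artanh}(1/\sqrt3)<1$. We show that, as $\ell\to\infty$, the smallest Lipschitz constant of $\nabla N$ on $\Omega$ is
$$
\sigma''_{\max}B_\Omega^{2m-1}\ell^{2m-2}\big(1+O(1/\ell)\big).\tag{2}
$$

For the upper bound, $L_1=1$ and $\tilde K_1=\sigma''_{\max}$. For $2\le u\le m$,
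$$
L_u^2=(\ell B_\Omega)^2L_{u-1}^2+\ell+1,\qquad\tilde K_u=\sigma''_{\max}L_u^2+\ell B_\Omega\tilde K_{u-1}+\sqrt\ell\,L_{u-1}.
$$
By induction, both $L_u^2$ and $\tilde K_u/\sigma''_{\max}$ equal $(\ell B_\Omega)^{2u-2}(1+O(1/\ell))$. Hence $\tilde K_{m+1}=B_\Omega\tilde K_m+L_m$ has the form (2).

For the lower bound, give every weight the value $\gamma\in(0,B_\Omega)$. Let every entry of $b^{(m)}$ be $t_*$, and let all other biases vanish. Move $b^{(1)}$ in the unit direction $\ell^{-1/2}(1,\dots,1)$. At the starting point, the arguments of $\tanh$ in the layers before $m$ are zero, and $\tanh'(0)=1$, $\tanh''(0)=0$. Each argument of $\tanh$ in layer $m$ therefore has value $t_*$, first derivative $(\gamma\ell)^{m-1}\ell^{-1/2}$ and second derivative $0$. The second derivative of $N$ along this line thus has absolute value $\sigma''_{\max}\gamma(\gamma\ell)^{2m-2}$. Letting $\gamma\uparrow B_\Omega$ proves (2). $\triangle$

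## 5. Conclusion and Discussion

The local Lipschitz bounds of HKT follow from one-variable calculus once second derivatives are measured in the 1-norm. The reduction to lines retains the Frobenius norm and the original constants, and it treats activation functions and the loss alike. The extension to controlled ODEs in HKT is a separate result, proved with Grönwall's inequality, and we have not revisited it.

## Appendix

## A. Proofs in the ordinary DNN setting

We use two facts from calculus (Dieudonné, 1960, Chapter VIII). The Hessian of a twice differentiable function is symmetric. A differentiable map on an open convex set whose derivative has operator norm at most $C$ is $C$-Lipschitz (the mean value inequality).

Dots denote derivatives at $t=0$ along a line $t\mapsto\Theta+tV$. We say that a map $F$ on an open convex set $U$ has *line bounds* $(L,K)$ if it is twice differentiable and
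$$
\|\dot F\|\le L\|V\|,\qquad\|\ddot F\|_1\le K\|V\|^2
$$
for all $\Theta\in U$ and all $V$. By homogeneity, it suffices to check this for $\|V\|=1$.

**Lemma A.1.** *If $F:U\to\mathbb R^n$ has line bounds $(L,K)$, then $\|\nabla F\|_{\mathrm{op}}\le L$, the map $F$ is $L$-Lipschitz, and $\nabla F$ is $K$-Lipschitz in the Frobenius norm.*

*Proof.* The first two claims follow from $\dot F=(\nabla F)V$ and the mean value inequality.

For $\varepsilon\in\{-1,1\}^n$, the Hessian $H$ of the scalar function $\varepsilon^\top F$ is symmetric and satisfies $|V^\top HV|=|\varepsilon^\top\ddot F|\le K\|V\|^2$. Hence $\|H\|_{\mathrm{op}}\le K$, so $\varepsilon^\top\nabla F$ is $K$-Lipschitz. Put $M:=\nabla F(\Theta)-\nabla F(\bar\Theta)$. Since $\varepsilon_i\varepsilon_j$ averages to zero for $i\ne j$,
$$
\|M\|^2=2^{-n}\sum_\varepsilon\|\varepsilon^\top M\|^2\le K^2\|\Theta-\bar\Theta\|^2.\qquad\square
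$$

**Lemma A.2.** *Let $x:U\to\mathbb R^k$ have line bounds $(L,K)$ and satisfy $\|x\|\le B$. Let $\psi:\mathbb R^\ell\to\mathbb R^n$ be twice differentiable with*
$$
\|\psi'(z)h\|\le c_1\|h\|,\qquad\|\psi''(z)[h,h]\|_1\le c_2\|h\|^2\qquad\text{for all }z,h.\tag{3}
$$
*Then $F(\kappa,A,b):=\psi(Ax(\kappa)+b)$ has the line bounds $(L^+,K^+)$ of (1) on $U\times\{\|A\|<D\}\times\mathbb R^\ell$.*

*Proof.* Take a line with unit direction and put $p:=\|\dot\kappa\|$, $q:=\|\dot A\|$, $r:=\|\dot b\|$, so that $p^2+q^2+r^2=1$. Let $z:=Ax+b$. The product rule and $\|\ddot x\|\le\|\ddot x\|_1$ give
$$
\begin{aligned}
\|\dot z\|&=\|A\dot x+\dot Ax+\dot b\|\le DLp+Bq+r=:w,\\
\|\ddot z\|&=\|A\ddot x+2\dot A\dot x\|\le DKp^2+2Lpq .
\end{aligned}
$$
By the chain rule, $\dot F=\psi'(z)\dot z$ and $\ddot F=\psi''(z)[\dot z,\dot z]+\psi'(z)\ddot z$. The Cauchy–Schwarz inequality now yields $\|\dot F\|\le c_1w\le L^+$ and
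$$
\|\ddot F\|_1\le c_2w^2+\sqrt n\,c_1\big(DKp^2+2Lpq\big).\tag{4}
$$

It remains to compare (4) with $K^+$. Its right-hand side equals $pX_1+qX_2+rX_3$, where
$$
X_1:=\sqrt n\,c_1(DKp+Lq)+c_2DLw,\qquad X_2:=\sqrt n\,c_1Lp+c_2Bw,\qquad X_3:=c_2w .
$$
Put $s:=\sqrt{q^2+r^2}$ and $Q:=\sqrt{B^2+1}$. Then $p^2+s^2=1$, $q\le s$ and $w\le DLp+Qs$. Using $\sqrt n\le n$ in the first line below and $(a+a')^2\le3a^2+\frac32a'^2$ in the second, we get
$$
\begin{aligned}
0\le X_1&\le(nc_1DK+c_2D^2L^2)\,p+L(nc_1+c_2DQ)\,s\le\sqrt\beta,\\
X_2^2+X_3^2&\le3nc_1^2L^2p^2+\tfrac12c_2^2(3B^2+2)\,w^2\\
&\le3nc_1^2L^2p^2+c_2^2(3B^2+2)(D^2L^2p^2+Q^2s^2)\le\alpha .
\end{aligned}
$$
Therefore $\|\ddot F\|_1\le(X_1^2+X_2^2+X_3^2)^{1/2}\le K^+$. $\square$

*Proof of Theorem 3.1.* We work on the open cubes $\{\|\Theta_u\|_\infty<B_\Omega\}$. They are convex and contain the projections of $\Omega$, so $\Omega$ itself need not be convex. On them $\|A^{(u)}\|<D_u$. The bound $\|N_u\|\le B_u$ for $0\le u\le m$ is immediate.

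For $u\le m$, the map $\psi=\sigma_u$ satisfies (3) with $(n,c_1,c_2)=(\ell_u,\sigma'_{\max},\sigma''_{\max})$, because
$$
\psi'(z)h=\big(\sigma_u'(z_i)h_i\big)_i,\qquad\psi''(z)[h,h]=\big(\sigma_u''(z_i)h_i^2\big)_i .
$$
The identity $\sigma_{m+1}$ satisfies (3) with $(n,c_1,c_2)=(\ell_{m+1},1,0)$.

The constant $N_0$, which has no parameters, has line bounds $(0,0)$. By Lemma A.2 and induction, $N_u$ has line bounds $(L_u,K_u)$ for every $u\le m+1$. Lemma A.1 gives the theorem. $\square$

*Proof of Proposition 3.2.* We show by induction that $N_u$ has line bounds $(L_u,\tilde K_u)$ on the cube. Use the notation of the proof of Lemma A.2, with $x=N_{u-1}$ and $F=N_u$. Since $\sigma_u$ acts coordinatewise,
$$
\|\ddot F\|_1\le c_2w^2+c_1\big(\|A\ddot x\|_1+2\|\dot A\dot x\|_1\big).
$$
Here $w^2\le D_u^2L_{u-1}^2+B_{u-1}^2+1$. Every column of $A$ has 1-norm at most $\ell_uB_\Omega$, so $\|A\ddot x\|_1\le\ell_uB_\Omega\tilde K_{u-1}$. Finally, $2\|\dot A\dot x\|_1\le2pq\sqrt{\ell_u}\,L_{u-1}\le\sqrt{\ell_u}\,L_{u-1}$. Thus $\|\ddot F\|_1\le\tilde K_u$, and Lemma A.1 applies. $\square$

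*Proof of Theorem 3.3.* The function $\psi=g(\cdot,Z_y)$ satisfies (3) with $(n,c_1,c_2)=(1,g'_{\max},g''_{\max})$. Apply Lemma A.2 with $x=N_m$, and then Lemma A.1. For every sample, on the cube, $\phi$ is $L_\phi$-Lipschitz, $\|\nabla\phi\|\le L_\phi$, and $\nabla\phi$ is $K_\phi$-Lipschitz.

Let $C$ denote constants that do not depend on the sample. We have $L_1\le C(1+S)$ and $K_1\le C(1+S^2)$. In every later step $B$ is independent of $S$, so (1) gives $L^+\le C(1+L)$ and $K^+\le C(1+L^2+K)$. Hence $L_\phi\le C(1+S)$ and $K_\phi\le C(1+S^2)$, and both are integrable.

The gradient $\nabla\phi(\Theta)$ is measurable as a limit of difference quotients, and it is dominated by $L_\phi$. The quotient
$$
\frac{|\phi(\Theta+V)-\phi(\Theta)-\nabla\phi(\Theta)V|}{\|V\|}
$$
is at most $2L_\phi$ whenever $\Theta$ and $\Theta+V$ lie in the cube, and it tends to $0$ as $V\to0$. By dominated convergence, $\Phi$ is differentiable with $\nabla\Phi=\mathbb E[\nabla\phi]$. Taking expectations in the three estimates for $\phi$ completes the proof. $\square$
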